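# A NECESSARY AND SUFFICIENT MAXIMUM PRINCIPLE FOR TIME OPTIMAL CONTROL OF SELF-ADJOINT SYSTEMS WITH FULL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the time optimal controls of $y'=Ay+u$, $y(0)=0$, $\|u(t)\|\le 1$, for a self-adjoint generator $A$ in Hilbert space and an arbitrary point target. They are the controls that satisfy Pontryagin's maximum principle, with a costate that may blow up, together with a new transversality condition: uniqueness at the terminal time for a scalar differential equation built from the norm of the costate. Already for the heat equation, no restriction on the size of the costate can replace this condition. Related results cover analytic semigroups in Hilbert space, norm optimality, and convex state constraints with both endpoints in their interior.

*Keywords:* time optimal controls, maximum principle, singular controls, transversality, state constraints.

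## 1. Introduction

Let $A$ generate a strongly continuous semigroup $S(t)$ in a Hilbert space $E$, and consider the "full control" system
$$y'(t)=Ay(t)+u(t),\qquad y(0)=\zeta,\qquad \|u(t)\|\le 1. \tag{1.1}$$
If $\dim E<\infty$ and $\zeta=0$, the time optimal controls in an interval $[0,T]$ are exactly those given by the maximum principle,
$$\bar u(t)=\frac{z(t)}{\|z(t)\|},\qquad z'(t)=-A^*z(t)\quad(0\le t<T). \tag{1.2}$$
In infinite dimension the known necessary conditions and sufficient conditions do not match. Fattorini [4] proved that (1.2) is necessary when the target belongs to $D(A)$. The costate $z(\cdot)$ may then be unbounded, but it is integrable. Conversely, for $\zeta=0$, (1.2) with an integrable costate is sufficient [7].

For analytic semigroups and arbitrary targets, the maximum principle holds in intervals $[0,t_n]$ with $t_n\to T$. This is shown in [4] and, with state constraints, in [5, §4], where the passage to the limit is left open. Integrability is lost in the limit, and among the controls (1.2) with nonintegrable costate some are optimal and some are not. See [6]–[10] for singular controls and for this gap, and [13] for control to the origin with general control operators. To our knowledge, no criterion separating the two cases has been available, even for the one-dimensional heat equation.

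We give such a criterion for self-adjoint $A$. Put $N(t)=\max\{0,-\langle A\bar u(t),\bar u(t)\rangle\}$. Theorem 3.1 says that $\bar u$ is time optimal from $\zeta=0$ if and only if it has the form (1.2) and $r\equiv0$ is the only nonnegative solution of
$$r'(t)=-\frac{N(t)r(t)}{1+N(t)r(t)},\qquad r(T-)=0 .$$
Nothing is assumed about the target, and $S(t)$ need not be compact. The two conditions are necessary for every initial state.

For analytic semigroups we show in Section 4 that (1.2) together with
$$\int_0^T\frac{dt}{(T-t)^2\|z(t)\|}=\infty \tag{1.3}$$
is sufficient for time optimality from $0$, and that (1.3) is necessary for costates satisfying a doubling condition. We also determine which controls (1.2) are norm optimal. Section 5 treats state constraints that are inactive at both endpoints. In Section 6 we locate the logarithmic threshold of optimality for a family of costates of the heat equation. We also construct an optimal costate that is larger, at all times, than a nonoptimal one. Thus neither (1.3) nor any other restriction on size characterizes time optimality in general.

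## 2. Preliminaries and existence of the costate

The space $E\ne\{0\}$ is real and separable, and $C$ denotes constants that may change from line to line. A control is *admissible* if it is measurable and $\|u(t)\|\le1$ a.e. Solutions are understood in the mild sense,
$$y(t,\zeta,u)=S(t)\zeta+\int_0^tS(t-\tau)u(\tau)\,d\tau .$$
In this section and in Section 5 we allow a state constraint $y(t)\in M$, with $M$ closed and convex. Elsewhere $M=E$. An admissible control is *feasible* if its trajectory stays in $M$. A feasible control $\bar u$ is *time optimal from $\zeta$* in $[0,T]$ if no feasible control drives $\zeta$ to $y(T,\zeta,\bar u)$ in a time $T'\in[0,T)$. It is then time optimal in each interval $[0,t]$, $0<t<T$.

A function $h\in L^\infty(t_0,T;E)$ is *neutral* in $[t_0,T]$ if $\int_{t_0}^TS(T-\tau)h(\tau)d\tau=0$. An admissible control $\bar u$ is *rigid* in $[t_0,T]$ if the only admissible $v$ in that interval with $\bar u-v$ neutral is $v=\bar u$. Rigidity involves neither $\zeta$ nor $M$.

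The two lemmas of this section adapt arguments of Fattorini [3], [4], [5]. We prove them in the form we need.

**Lemma 2.1.** *Let $S(\cdot)$ be any strongly continuous semigroup.*

*(i) If $\bar u$ is time optimal from $\zeta$ and $y(t,\zeta,\bar u)\in\operatorname{Int}M$ for $t_0\le t\le T$, then $\|\bar u(t)\|=1$ a.e. in $[t_0,T]$ and $\bar u$ is rigid there.*

*(ii) If $M=E$ and $\bar u$ is rigid in $[0,T]$, then $\bar u$ is time optimal from every $\zeta\in D(A)$ with $\|A\zeta\|<1$.*

*Proof.* (i) Write $y(t)=y(t,\zeta,\bar u)$. Suppose $\|\bar u\|\le1-\delta$ in a set $e\subseteq[t_1,T]$ of positive measure, with $\delta>0$ and $t_1>t_0$. Put $\chi(t)=|e\cap[t,T]|/|e|$. For $0<\varepsilon<t_1-t_0$ let $x=y(t_0)-y(t_0+\varepsilon)$. Then
$$y(t)+\chi(t)S(t-t_0-\varepsilon)x\qquad(t_0+\varepsilon\le t\le T)$$
is a trajectory from $y(t_0)$ to $y(T)$, with control $\bar u(t)+\chi'(t)S(t-t_0-\varepsilon)x$. For small $\varepsilon$ it is feasible and saves time $\varepsilon$, a contradiction.

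If $v$ is admissible and $\bar u-v$ is neutral, replace $\bar u$ by $(1-\delta)\bar u+\delta v$ in $[t_0,T]$. For small $\delta$ the new control satisfies the same hypotheses, so it has norm one a.e. there. Strict convexity of the ball gives $v=\bar u$.

(ii) Suppose the target can be reached in time $T'<T$. Hold the state at $\zeta$ with the control $-A\zeta$ during $[0,T-T']$, and then use the faster control. The result is an admissible $v$ with $\bar u-v$ neutral. Adding to $v$ a small nonzero function $\chi'(t)S(t)x$, with $\chi\in C_c^\infty(0,T-T')$, gives a second such control. This contradicts rigidity. ∎

From now on $S(\cdot)$ is analytic, as it is when $A$ is self-adjoint. A *costate* is a function $z:(-\infty,T)\to E$ with
$$z(s)=S(t-s)^*z(t)\qquad(s\le t<T).$$
It is determined by its values near $T$, and no bound is imposed as $t\to T$. We call it *regular* if $z(t)=S(T-t)^*z_T$ with $z_T\in E$. If $w'=Aw+h$ with $h$ bounded, then
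$$\langle z(t),w(t)\rangle-\langle z(s),w(s)\rangle=\int_s^t\langle z(\tau),h(\tau)\rangle\,d\tau\qquad(s\le t<T), \tag{2.1}$$
and $t=T$ is allowed when $z$ is regular.

Costates are analytic in $t$, so a nonzero costate never vanishes. For such a costate we write
$$F(t)=\|z(t)\|$$
and call $\bar u=z/F$ an *extremal*. An extremal determines its costate up to a positive factor, since if $z$ and $c(t)z$ are both costates then $c'z=0$.

If $v$ is admissible and $h=\bar u-v$, the inequality $\|\bar u-h\|\le1$ reads
$$F(t)\|h(t)\|^2\le2\langle z(t),h(t)\rangle. \tag{2.2}$$
Hence $p(t)=\langle z(t),w(t)\rangle$ is nondecreasing whenever $w'=Aw+\bar u-v$. We say that $z$ is *separating* if, for every $t_0\in[0,T)$ and every admissible $v$,
$$w'=Aw+\bar u-v\ \text{ in }[t_0,T],\quad w(T)=0\qquad\Longrightarrow\qquad p(t_0)\le0. \tag{2.3}$$
By monotonicity of $p$, it is enough to check (2.3) for $t_0$ near $T$.

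*The extremal of a separating costate is rigid in $[0,T]$.* Indeed, if $w(0)=w(T)=0$, then $p$ is nondecreasing, nonpositive and zero at $0$. Thus $p\equiv0$, and $h=0$ by (2.2).

**Lemma 2.2.** *Let $\zeta=0\in\operatorname{Int}M$, and let $\bar u$ be time optimal in $[0,t]$ for every $t<T$. Assume that $y(t)=y(t,0,\bar u)\in\operatorname{Int}M$ for $t_0\le t<T$. Then $\bar u$ is an extremal in $[t_0,T)$, and its costate satisfies*
$$\langle z(t_0),\,y(t_0,0,v)-y(t_0)\rangle\le0\quad\text{for all }v\text{ feasible in }[0,t_0]. \tag{2.4}$$

*Proof.* By de Simon's theorem [2], for an analytic semigroup in Hilbert space and $u\in L^2(0,T;E)$ we have $y(t,0,u)\in D(A)$ for almost every $t$. Fix such a $t\in(t_0,T)$ for $\bar u$. Let $R$ be the convex set of points of $D(A)$ reached at time $t$ by feasible controls. The trajectory $\tau\mapsto\tau x/t$ has control $(x-\tau Ax)/t$, so $R$ contains a ball about $0$ in the graph norm.

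The point $y(t)$ is not interior to $R$. Otherwise $(1+\delta)y(t)\in R$ for some $\delta>0$. Then $y(t)$ would be reached in the optimal time $t$ by a control of norm at most $1/(1+\delta)$ with trajectory in $\operatorname{Int}M$, against Lemma 2.1(i).

Consequently some nonzero $\phi\in D(A)^*$ attains its maximum over $R$ at $y(t)$. Define $\langle z(s),x\rangle=\phi(S(t-s)x)$ for $s<t$. This is a costate in $s<t$. It is nonzero because $S(\sigma)x\to x$ in $D(A)$ for $x\in D(A)$.

Let $t_0\le s<t$ and let $v$ be feasible in $[0,s]$. The control equal to $(1-\delta)\bar u+\delta v$ in $[0,s]$ and to $\bar u$ in $(s,t]$ is feasible for small $\delta$. Its endpoint $y(t)+\delta S(t-s)(y(s,0,v)-y(s))$ belongs to $R$, so that
$$\langle z(s),y(s,0,v)-y(s)\rangle\le0 .$$
For $s=t_0$ this is (2.4). Now take $v=\bar u$ in $[0,t_0]$ and $v=(1-\delta)\bar u+\delta z/\|z\|$ in $(t_0,s]$, with $\delta$ small. By (2.1), $\int_{t_0}^s(\|z\|-\langle z,\bar u\rangle)d\tau\le0$. Hence $\bar u=z/\|z\|$ a.e. in $[t_0,t)$.

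After the normalization $\|z(t_0)\|=1$, the costates obtained from different values of $t$ agree on their common domain. We let $t\to T$. ∎

## 3. The maximum principle for arbitrary targets

In this section $A$ is self-adjoint and $\Lambda=-A$, so that $\Lambda$ is bounded below. For a nonzero costate,
$$\frac{F'}{F}=\langle\Lambda\bar u,\bar u\rangle,\qquad \Big(\frac{F'}{F}\Big)'=2\big(\|\Lambda\bar u\|^2-\langle\Lambda\bar u,\bar u\rangle^2\big)\ge0 .$$
This is the classical logarithmic convexity of $F$ (see [1]). It shows that
$$N(t)=\max\{0,F'(t)/F(t)\}$$
is continuous and nondecreasing. Consider the equation
$$r'(t)=-\frac{N(t)r(t)}{1+N(t)r(t)}\qquad(0\le t<T). \tag{3.1}$$
A solution that is positive at one point exists and is positive in all of $[0,T)$, and satisfies $-1<r'\le0$. The transversality condition is

**(T)** *Every positive solution of (3.1) satisfies $r(T-)>0$.*

It depends only on the behavior of $F$ near $T$. It holds if $N$ is integrable, because $r'\ge-Nr$. For $N=\alpha/(T-t)$ with $\alpha>1$ it fails, as the solution $r=(1-1/\alpha)(T-t)$ shows.

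**Theorem 3.1.** *Let $A$ be self-adjoint, $M=E$, and let $\bar u$ be admissible in $[0,T]$. The following statements are equivalent.*

*(a) $\bar u$ is time optimal from every $\zeta\in D(A)$ with $\|A\zeta\|<1$, in particular from $\zeta=0$.*

*(b) $\bar u$ is time optimal from some $\zeta\in E$.*

*(c) $\bar u$ is rigid in $[0,T]$.*

*(d) $\bar u=z/\|z\|$ a.e. for a nonzero costate $z$ that satisfies (T).*

We need three lemmas. The first builds competing controls by means of a feedback that becomes singular at $T$. It does not use self-adjointness.

**Lemma 3.2.** *Let $\bar u=z/F$ be an extremal of an analytic semigroup. Suppose that a bounded continuous function $\eta>0$ satisfies*
$$\int_{t_0}^tF\eta^2\,d\tau\le C\,F(t)\int_t^T\eta\,d\tau\qquad(t_0\le t<T). \tag{3.2}$$
*Then there are $\delta>0$ and a control $v$ such that $\bar u-v$ is neutral in $[t_0,T]$ and $\|v(t)\|^2\le1-\delta\eta(t)^2$.*

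*Proof.* Put
$$q(t)=\int_{t_0}^tF\eta^2d\tau,\qquad r(t)=\int_t^T\eta\,d\tau,\qquad \kappa=\frac{2\eta}{r},\qquad f=\frac{\kappa q}{F}+\eta^2 .$$
By (3.2), $0\le f\le C\eta$. Define
$$w(t)=r(t)^2\int_{t_0}^tS(t-\tau)\frac{f(\tau)}{r(\tau)^2}\,\bar u(\tau)\,d\tau .$$
Since $\eta/r^2=(1/r)'$, we have $\|w\|\le Cr$. Moreover $w(t_0)=0$ and $w'=Aw+h$, where
$$h=-\kappa w+f\bar u,\qquad\|h\|\le C\eta .$$
As $w(T-)=0$, the function $h$ is neutral.

By (2.1), $p=\langle z,w\rangle$ satisfies $p'=-\kappa p+fF=-\kappa(p-q)+q'$, with $p(t_0)=q(t_0)=0$. Hence $p=q$, and so $\langle z,h\rangle=F\eta^2$, that is, $\langle\bar u,h\rangle=\eta^2$. For $v=\bar u-\delta h$ and small $\delta$,
$$\|v\|^2\le1-2\delta\eta^2+C\delta^2\eta^2\le1-\delta\eta^2. \qquad∎$$

**Lemma 3.3.** *If (T) fails, the extremal $\bar u$ is not rigid in any interval $[t_0,T]$.*

*Proof.* Let $r>0$ solve (3.1) with $r(T-)=0$. Then $N$ is not integrable. Increasing $t_0$, we may assume that $N=F'/F$ in $[t_0,T)$. The function $\eta=-r'=Nr/(1+Nr)$ takes values in $(0,1)$, and
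$$(Fr)'=F(Nr-\eta)=FNr\,\eta\ge F\eta^2 .$$
Integration gives (3.2) with $C=1$, and Lemma 3.2 applies. ∎

**Lemma 3.4.** *If (T) holds, $z$ is separating.*

*Proof.* Let $v$ and $w$ be as in (2.3). If $z$ is bounded near $T$, then $p(T-)=0$ and we are done. Otherwise $F$ and $N$ tend to infinity, and we may assume that $N(t_0)>0$. We shall approximate $z$ by a regular costate for which $\bar u$ almost satisfies the maximum principle.

*Step 1. A bounded substitute for $F$.* Given $\varepsilon>0$, let $r$ solve (3.1) with $r(t_0)=\varepsilon$. Write $F_0=F(t_0)$, and in $[t_0,T)$ define
$$n=\frac{N}{1+2Nr},\qquad\theta=2rn,\qquad\Phi(t)=F_0\exp\int_{t_0}^tn\,d\tau,\qquad a=\frac{\Phi}{F}.$$
Then $0<\theta<1$. Since $1/n=1/N+2r$, the function $n$ is continuous and strictly increasing, and $n\le1/(2r(T-))$. This bound is finite by (T), which is used only here. Thus $\Phi$ is bounded, $a(t_0)=1$ and $a(T-)=0$. Direct computation gives
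$$-\frac{a'}{a}=\frac{\theta n}{1-\theta},\qquad\quad n\Big(1+\frac\theta2\Big)\le-\frac{r'}{r}=\frac{n}{1-\theta/2}\le2n. \tag{3.3}$$
It follows that $(\Phi r)'\le-\Phi rn\theta/2=-\Phi\theta^2/4$, whence
$$\Phi r\le\varepsilon F_0,\qquad\int_{t_0}^T\Phi\theta^2dt\le4\varepsilon F_0. \tag{3.4}$$

*Step 2. Dyadic times.* Let $n_k=2^kn(t_0)$, and let $m$ be the last index with $n_m<n(T-)$. For $0\le k\le m$ define $t_k$ by $n(t_k)=n_k$, and write $a_k,\theta_k,\Phi_k$ for the values of $a,\theta,\Phi$ at $t_k$. Set $t_{m+1}=T$ and $a_{m+1}=0$. We claim that
$$0\le a(t)-a_{k+1}\le4\theta(t)a(t)\qquad(t_k\le t<t_{k+1}), \tag{3.5}$$
$$\sum_{k=0}^m\frac{\Phi_k\theta_k^2}{n_k}\le28\,\varepsilon F_0. \tag{3.6}$$

Inequality (3.5) is trivial if $\theta(t)\ge1/4$. If $\theta(t)<1/4$, then $n\le2n(t)$ and $\theta\le1/2$ throughout $[t,t_{k+1})$. In that interval (3.3) gives
$$-a'/a\le2\theta n=4rn^2\le-8n(t)\,r' .$$
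Integrating, $a_{k+1}\ge a(t)e^{-8n(t)r(t)}=a(t)e^{-4\theta(t)}$, which implies (3.5).

For (3.6), put $G=\Phi r^2$. By (3.3), $0\le-G'\le3nG$. Also $\sum_{t_k\le t}n_k\le2n(t)$. Writing $G(t_k)=G(T-)-\int_{t_k}^TG'dt$, we obtain
$$\sum_kn_kG(t_k)\le2(nG)(T-)+6\int_{t_0}^Tn^2G\,dt\le7\varepsilon F_0 .$$
Here we have used $2nG=\theta\Phi r$, $n^2G=\Phi\theta^2/4$ and (3.4). Since $\Phi\theta^2/n=4nG$, (3.6) follows.

*Step 3. The regular costate.* Let $P_k$ be the spectral projection of $\Lambda$ for $(-\infty,n_k/4]$. Define
$$\xi(t)=\sum_{k=0}^md_kP_kz(t),\qquad d_k=a_k-a_{k+1}.$$
The operator $\Lambda$ is bounded on the range of $P_m$, so $\xi$ is a regular costate. We have $\sum d_k=1$ and, by (3.5), $0\le d_k\le4\theta_ka_k$. The spectral theorem gives, for $s\le t<T$,
$$\|P_kz(t)\|\le e^{n_k(t-s)/4}F(s),\qquad\|(I-P_k)z(s)\|\le e^{-n_k(t-s)/4}F(t). \tag{3.7}$$

Put $e_k(t)=\exp(-n_k|t-t_k|/8)$. If $t\ge t_k$, then $\Phi(t)\ge\Phi_ke^{n_k(t-t_k)}$, and (3.7) yields
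$$a_k\|P_kz(t)\|\le\Phi_ke^{n_k(t-t_k)/4}\le\sqrt{\Phi_k\Phi(t)}\;e_k(t). \tag{3.8}$$

If $t_0\le t<t_k$, choose $\tau\in[t,t_k]$ so that $n\le n_k/4$ in $(t,\tau)$ and $n\ge n_k/4$ in $(\tau,t_k)$. The first interval may be empty. Then
$$\Phi(\tau)\le\Phi(t)e^{n_k(\tau-t)/4},\qquad\Phi(\tau)\le\Phi_ke^{-n_k(t_k-\tau)/4}.$$
Using $a_k\le a(\tau)$, (3.7) and the geometric mean of these two bounds, we get
$$a_k\|(I-P_k)z(t)\|\le\Phi(\tau)e^{-n_k(\tau-t)/4}\le\sqrt{\Phi_k\Phi(t)}\;e_k(t). \tag{3.9}$$

For $t_j\le t<t_{j+1}$ we have $\Phi\bar u=az$ and $a_{j+1}=\sum_{k>j}d_k$. Therefore
$$\xi-\Phi\bar u=(a_{j+1}-a)z+\sum_{k\le j}d_kP_kz-\sum_{k>j}d_k(I-P_k)z .$$
By (3.5), (3.8) and (3.9),
$$\frac{\|\xi-\Phi\bar u\|}{\sqrt\Phi}\le4\theta\sqrt\Phi+4\sum_{k=0}^m\theta_k\sqrt{\Phi_k}\;e_k\qquad\text{in }[t_0,T).$$
Now
$$\int_{\mathbb R}e_je_k\,dt\le\frac{16}{\max(n_j,n_k)}=\frac{16\cdot2^{-|j-k|/2}}{\sqrt{n_jn_k}},$$
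so $\|\sum c_ke_k\|_{L^2}^2\le C\sum c_k^2/n_k$ with an absolute constant. With (3.4) and (3.6), this gives
$$\int_{t_0}^T\frac{\|\xi-\Phi\bar u\|^2}{\Phi}\,dt\le C\varepsilon F_0, \tag{3.10}$$
where $C$ is again absolute.

*Step 4. Passage to the limit.* We have $\|\xi-\Phi\bar u\|^2\ge2\Phi(\|\xi\|-\langle\xi,\bar u\rangle)$. Since $\xi$ is regular and $w(T)=0$, (2.1) and (3.10) give
$$\langle\xi(t_0),w(t_0)\rangle=\int_{t_0}^T\langle\xi,v-\bar u\rangle\,dt\le\int_{t_0}^T\big(\|\xi\|-\langle\xi,\bar u\rangle\big)dt\le C\varepsilon F_0 .$$
On the other hand, $d_k\le4\theta_k\le8\varepsilon n_k$ and $\|(I-P_k)z(t_0)\|\le16n_k^{-2}\|\Lambda^2z(t_0)\|$. Hence
$$\|z(t_0)-\xi(t_0)\|\le\sum_kd_k\|(I-P_k)z(t_0)\|\le\frac{256\,\varepsilon}{n_0}\|\Lambda^2z(t_0)\| .$$
As $\varepsilon\to0$ we have $n_0\to N(t_0)>0$, so $\xi(t_0)\to z(t_0)$. We conclude that $\langle z(t_0),w(t_0)\rangle\le0$. ∎

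**Proof of Theorem 3.1.** Clearly (a) implies (b). By Lemma 2.1, (b) implies (c) and (c) implies (a). If these statements hold, $\bar u$ is an extremal by Lemma 2.2 with $t_0=0$, and (T) holds by Lemma 3.3. Conversely, under (d) the costate is separating by Lemma 3.4, so $\bar u$ is rigid. ∎

## 4. Analytic semigroups and norm optimality

We now drop self-adjointness. Divergence tests similar to (1.3) are familiar from the theory of parabolicity of manifolds [11].

**Theorem 4.1.** *Let $S(\cdot)$ be analytic and let $\bar u=z/F$ be an extremal in $[0,T)$.*

*(i) If (1.3) holds, $z$ is separating. Hence $\bar u$ is rigid and is time optimal from $0$.*

*(ii) Assume the doubling condition*
$$F\big((t+T)/2\big)\le CF(t)\qquad(0\le t<T). \tag{4.1}$$
*If $\bar u$ is time optimal from some initial state, then (1.3) holds.*

A control $\bar u$ is *norm optimal* if there is no $v$ with $\bar u-v$ neutral in $[0,T]$ and $\|v\|_{L^\infty}<\|\bar u\|_{L^\infty}$. The next result needs no doubling condition.

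**Theorem 4.2.** *An extremal in $[0,T)$ of an analytic semigroup is norm optimal if and only if*
$$\liminf_{t\to T}\ \frac{(T-t)F(t)}{\int_0^tF(\tau)\,d\tau}=0. \tag{4.2}$$

Let $L$ be a bound for $\|S(t)\|$ in $[0,2T]$, so that
$$F(s)\le LF(t)\qquad(-T\le s\le t<T). \tag{4.3}$$
Both theorems rest on the following estimate.

**Lemma 4.3.** *Let $v$ be admissible, $h=\bar u-v$, $w'=Aw+h$ in $[t_0,T]$ and $w(T)=0$. Put $p=\langle z,w\rangle$ and $g=p'\ge0$. Then, for $t_0\le t<T$ and $t\le t'\le T$,*
$$p(t)\le C(T-t)+C(T-t)\sqrt{F(t)}\int_{t_0}^{t'}\frac{\sqrt{g(\tau)}\,d\tau}{\max(T-t,T-\tau)}+C(T-t')F(t), \tag{4.4}$$
*with $C$ independent of $t$ and $t'$.*

*Proof.* Let $\varepsilon=T-t$. Apply (2.1) to $z$ in $[t_0,t]$ and to the regular costate $z(\cdot-\varepsilon)$ in $[t_0,T]$. Subtraction gives
$$p(t)=\langle z(t_0)-z(t_0-\varepsilon),w(t_0)\rangle+\int_{t_0}^t\langle z(\tau)-z(\tau-\varepsilon),h\rangle\,d\tau-\int_t^T\langle z(\tau-\varepsilon),h\rangle\,d\tau .$$
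The first term is at most $C\varepsilon$. For $\tau\ge t$, (4.3) gives
$$\|z(\tau-\varepsilon)\|\le LF(t)\le C\sqrt{F(t)F(\tau)}.$$
For $t_0\le\tau\le t$ we claim that
$$\|z(\tau)-z(\tau-\varepsilon)\|\le\frac{C\varepsilon}{T-\tau}\sqrt{F(t)F(\tau)}. \tag{4.5}$$

If $T-\tau\le2\varepsilon$, this follows from (4.3). Otherwise $t-\tau\ge(T-\tau)/2$, and analyticity gives $\|z''(\sigma)\|\le CF(t)(T-\tau)^{-2}$ for $-T\le\sigma\le\tau$. Taylor's formula in $[\tau-d,\tau]$, with $0<d\le T$, then yields
$$\|z'(\tau)\|\le\frac{CF(\tau)}{d}+\frac{C\,d\,F(t)}{(T-\tau)^2}.$$
Choose $d=(T-\tau)\sqrt{F(\tau)/(LF(t))}$. Since $\|z(\tau)-z(\tau-\varepsilon)\|\le L\varepsilon\|z'(\tau)\|$, we obtain (4.5).

To finish, use $\sqrt F\,\|h\|\le\sqrt{2g}$ in $[t_0,t']$, which is (2.2), and $\|h\|\le2$ in $[t',T]$. ∎

**Proof of Theorem 4.1.** (i) Suppose that $p_0=p(t_0)>0$ in (2.3). Let $t_i$ be the first time in $[t_0,T)$ at which $p=2^ip_0$, with $t_i=T$ if there is none. The intervals $[t_i,t_{i+1})$ cover $[t_0,T)$, and $\int_{t_0}^{t_{i+1}}g\,d\tau\le2^{i+1}p_0$.

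Denote by $H_i(t)$ the integral in (4.4) with $t'=t_{i+1}$. By Hardy's inequality and its adjoint [12], the kernel $1/\max(s,\sigma)$ defines an operator of norm at most $4$ in $L^2(0,\infty)$. Hence $\int_{t_0}^TH_i^2dt\le C2^i$.

Choose $t^*\in[t_0,T)$ so that the first term on the right of (4.4) is at most $p_0/2$ for $t\ge t^*$. If also $t_i\le t<t_{i+1}$, one of the other two terms is at least $2^ip_0/4$. In either case,
$$\frac1{(T-t)^2F(t)}\le C4^{-i}H_i(t)^2+C2^{-i}\frac{T-t_{i+1}}{(T-t)^2}.$$
The integral of the right side over $[t_i,t_{i+1})$ is at most $C2^{-i}$. Summing over $i$, we contradict (1.3). The remaining assertions follow from Section 2.

(ii) Suppose that the integral in (1.3) has a finite value $J$, and put $\eta(t)=1/((T-t)F(t))$. By (4.1) and (4.3), $F(\tau)\le CF(t)$ for $t\le\tau\le(t+T)/2$. Integrating over that interval we find, for some $c>0$,
$$J\ge c\,\eta(t),\qquad F(t)\int_t^T\eta\,d\tau\ge c .$$
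Thus $\eta$ is bounded. Since $\int_0^TF\eta^2dt=J$, condition (3.2) holds. By Lemma 3.2 the control $\bar u$ is not rigid, and by Lemma 2.1(i) it is not time optimal from any initial state. ∎

**Proof of Theorem 4.2.** If (4.2) fails, then (3.2) holds with $t_0=0$ and $\eta\equiv1$. Lemma 3.2 shows that $\bar u$ is not norm optimal.

Conversely, let $\bar u-v$ be neutral with $\|v\|\le1-\delta$, $\delta>0$, and take $w(0)=0$. Then $g\ge\delta F$. Use (4.4) with $t_0=0$ and $t'=t$. The Schwarz inequality and $F\ge F(0)/L$ give
$$p(t)\le C(T-t)F(t)+C\sqrt{(T-t)F(t)\,p(t)} .$$
Therefore $\delta\int_0^tF\,d\tau\le p(t)\le C(T-t)F(t)$, and (4.2) fails. ∎

## 5. State constraints

Let $\zeta=0$, let $\bar u$ be feasible in $[0,T]$, and write $y(t)=y(t,0,\bar u)$. We assume that
$$0\in\operatorname{Int}M,\qquad y(T)\in\operatorname{Int}M, \tag{5.1}$$
and fix $t_0\in(0,T)$ with $y(t)\in\operatorname{Int}M$ in $[t_0,T]$. As in [5, §2], the dual of $C(0,t_0;E)$ is identified with the $E$-valued measures of bounded variation.

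A *multiplier* for $\bar u$ consists of a nonzero costate $z$ and a measure $\mu\in C(0,t_0;E)^*$ with two properties. First,
$$\langle\mu,x-y\rangle\le0\quad\text{for every continuous }x:[0,t_0]\to M. \tag{5.2}$$
Second, the function $\bar z$ equal to $z$ in $[t_0,T)$ and to
$$\bar z(t)=z(t)-\int_{[t,t_0]}S(\tau-t)^*\mu(d\tau)$$
in $[0,t_0)$ satisfies
$$\langle\bar z(t),\bar u(t)\rangle=\max_{\|v\|\le1}\langle\bar z(t),v\rangle\quad\text{a.e. in }[0,T). \tag{5.3}$$
Up to a change of sign, this is the maximum principle of [5], with a single multiplier for the whole interval and no terminal value prescribed for $\bar z$.

By (5.2), $\mu$ vanishes where $y(t)\in\operatorname{Int}M$. If $w'=Aw+h$ and $w(0)=0$, then (2.1) and Fubini's theorem give
$$\langle z(t_0),w(t_0)\rangle=\int_0^{t_0}\langle\bar z,h\rangle\,dt+\langle\mu,w\rangle. \tag{5.4}$$

**Theorem 5.1.** *Let $A$ be self-adjoint, let $M$ be closed and convex, and assume (5.1).*

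*(i) $\bar u$ is time optimal in $[0,T]$ if and only if it is time optimal in $[0,t]$ for every $t<T$ and the costate then furnished by Lemma 2.2 satisfies (T).*

*(ii) If $\bar u$ is time optimal, it has a multiplier whose costate satisfies (T).*

*(iii) If $\bar u$ has a multiplier whose costate satisfies (T), and $\bar z(0)\neq0$, then $\bar u$ is time optimal.*

*Proof.* Necessity in (i) follows from Lemmas 2.1(i), 2.2 and 3.3.

For (ii), take the costate $z$ of Lemma 2.2. Consider the convex subset of $\mathbb R\times C(0,t_0;E)$ formed by the pairs
$$(\alpha,\ y(\cdot,0,v)-x),\qquad\alpha\le\langle z(t_0),y(t_0,0,v)-y(t_0)\rangle,$$
with $v$ admissible and $x$ continuous with values in $M$. Taking $v=0$ shows that $(\alpha_0,0)$ is an interior point for some $\alpha_0<0$. By (2.4), the set contains no point $(\alpha,0)$ with $\alpha>0$, so $(0,0)$ is not interior.

Hence there is $(\beta,\mu)\ne0$ such that $\beta\alpha\le\langle\mu,f\rangle$ for all $(\alpha,f)$ in the set. The inequality is strict at $(\alpha_0,0)$, so $\beta>0$, and we take $\beta=1$. The choice $v=\bar u$ gives (5.2). The choice $x=y$, together with (5.4), gives $\int_0^{t_0}\langle\bar z,\bar u-v\rangle dt\ge0$ for all admissible $v$. This is (5.3) in $[0,t_0]$. In $[t_0,T)$, (5.3) holds by Lemma 2.2.

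For the two sufficiency statements, suppose that the target can be reached in time $T'<T$. Waiting at $0$ during $[0,T-T']$ produces a feasible $v$ in $[0,T]$ with the same endpoint as $\bar u$. Put $w=y-y(\cdot,0,v)$. By Lemma 3.4, $p=\langle z,w\rangle\le0$ in $[t_0,T)$.

In case (i), (2.4) gives $p(t_0)\ge0$. Thus $p\equiv0$ in $[t_0,T)$, and $v=\bar u$ there by (2.2). In particular $T-T'\le t_0$. Also $S(T-t_0)w(t_0)=0$, so $w(t_0)=0$. Hence $y(t_0)$ can be reached in time $t_0-(T-T')$, contrary to optimality in $[0,t_0]$.

In case (iii), both terms on the right of (5.4) are nonnegative, by (5.3) and (5.2). The measure $\mu$ vanishes near $t=0$, so $\bar z$ is continuous and nonzero there, while $v=0$. The first term is therefore positive, which contradicts $p(t_0)\le0$. ∎

## 6. Applications to parabolic distributed parameter systems

Theorem 3.1 applies in $E=L^2(\Omega)$ to
$$y_t=\operatorname{div}(a(x)\nabla y)+u,\qquad y|_{\partial\Omega}=0,\qquad\int_\Omega u(t,x)^2dx\le1 .$$
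Here $\Omega$ is any open set and $a(x)$ is any symmetric, bounded, measurable, uniformly elliptic matrix. The coefficient in (3.1) is the Dirichlet integral of the control,
$$N(t)=\int_\Omega a\nabla\bar u\cdot\nabla\bar u\,dx .$$
The results of Section 4 allow in addition nonsymmetric matrices and bounded lower order coefficients.

**Example 6.1.** Take $A=d^2/dx^2$ in $L^2(0,\pi)$ with Dirichlet conditions. For $\gamma\in\mathbb R$ let
$$z_\gamma(t,x)=\sum_{k\ge2}k^{3/2}(\log k)^\gamma e^{-k^2(T-t)}\sin kx .$$
Comparison of $\sum k^3(\log k)^{2\gamma}e^{-2k^2(T-t)}$ with an integral gives
$$\|z_\gamma(t)\|\asymp\frac1{T-t}\Big(\log\frac1{T-t}\Big)^\gamma\qquad(t\to T).$$
In particular (4.1) holds. The costate is integrable only for $\gamma<-1$. By Theorem 4.1, its extremal is time optimal from $0$ *if and only if $\gamma\le1$*. By Theorem 4.2, it is norm optimal for every $\gamma$. If the exponent $3/2$ is increased, norm optimality is lost as well.

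This example might suggest that optimality is decided by how large the costate is. Without the doubling condition this is false.

**Theorem 6.2.** *Let $A$ be self-adjoint with a sequence of eigenvalues tending to $-\infty$, and let $\omega:[0,T)\to(0,\infty)$ be arbitrary. There is a control, time optimal from $0$ in $[0,T]$, whose costate satisfies*
$$\|z(t)\|\ge\frac1{T-t}\Big(\log\frac1{T-t}\Big)^2\quad\text{for all }t\text{ near }T,\qquad\limsup_{t\to T}\frac{\|z(t)\|}{\omega(t)}=\infty .$$

*Proof.* We select eigenvalues $1\le\lambda_0<\lambda_1<\cdots$ of $\Lambda=-A$, with $\lambda_j\ge2^j$, and corresponding unit eigenvectors $\varphi_j$. Start with $z^0(t)=e^{\lambda_0t}\varphi_0$ and $t_1=T/2$. Given $z^{j-1}$ and $t_j=T-s_j$, and a large $\lambda=\lambda_j$, define
$$z^j(t)=z^{j-1}(t)+\lambda^{-1}e^{\lambda(t-t_j)}\varphi_j,\qquad b=\lambda^{-1}e^{\lambda s_j},\qquad s_{j+1}=\lambda^3/b,\qquad t_{j+1}=T-s_{j+1}.$$
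Let $F_j$ and $N_j$ correspond to $z^j$. We claim that for large $\lambda$:

1. $s_{j+1}<s_j/2$ and $F_j(T-s_j/2)\ge j\,\omega(T-s_j/2)$;
2. $sF_j(T-s)\ge\log^2(1/s)$ for $s_{j+1}/2\le s\le s_j/2$;
3. the solution of (3.1) with coefficient $N_j$ and $r(0)=1/j$ satisfies $r(t_{j+1})>s_{j+1}$.

The first property is clear. For the second, note that $sF_j(T-s)\ge bse^{-\lambda s}$. The right side attains its minimum at an endpoint of the interval, and at both endpoints it is at least $\lambda^3/4$ for large $\lambda$. In the same interval, $\log^2(1/s)=O(\lambda^2)$.

For the third, $F_jr$ is nondecreasing because $r'\ge-N_jr$. Since $F_j(0)\ge1$ and $F_j(t_j)\le F_{j-1}(t_j)+1$, there is $\delta\in(0,s_j)$ independent of $\lambda$ with $r(t_j)\ge2\delta$. As $r'>-1$, we get $r(t_j+\delta)\ge\delta$. Hence, for large $\lambda$,
$$F_j(t_{j+1})\,r(t_{j+1})\ge F_j(t_j+\delta)\,\delta\ge\delta\lambda^{-1}e^{\lambda\delta}.$$
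On the other hand,
$$F_j(t_{j+1})\,s_{j+1}\le(F_{j-1}(T)+b)\,\lambda^3/b\le2\lambda^3 .$$
This proves the claim.

The $z^j$ converge on compact subsets of $[0,T)$ to a costate $z$ with $F\ge F_j$. The first two properties therefore give the stated bounds.

In $[0,t_i]$, the $i$th term contributes at most $\lambda_i^{-2}$ to $\|z\|^2$ and at most $\lambda_i^{-1}$ to $\langle\Lambda z,z\rangle$. By choosing the later eigenvalues large enough, we can thus keep $N$ so close to $N_j$ in $[0,t_{j+1}]$ that the strict inequality in the third property holds with coefficient $N$. This imposes only finitely many conditions at each stage.

Since $r'>-1$, the solution of (3.1) with $r(0)=1/j$ then has $r(T-)>0$, for every $j$. Each positive solution lies above one of these, so (T) holds and Theorem 3.1 applies. ∎

For the heat equation of Example 6.1, a multiple of this optimal costate is larger in norm, throughout $[0,T)$, than the nonoptimal costate $z_2$. Hence no condition that is inherited by smaller costates can be both necessary and sufficient for time optimality.

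The theorem also shows why the multiplier in Theorem 5.1 has no prescribed terminal value. The multiplier spaces $E^*(K)$ of [5] produce costates with $\|z(t)\|\le C\|KS(T-t)\|$. Taking $\omega(t)=\|KS(T-t)\|$, we see that under the hypotheses of Theorem 6.2 no single space $E^*(K)$ serves for all time optimal controls.

## 7. Final observations

**Remark 7.1.** Theorem 3.1 holds for every normal generator in a complex Hilbert space, analytic or not, with $N=\max\{0,F'/F\}$. Indeed, write $S(t)=V(t)S_0(t)$, where $V$ is a unitary group commuting with the self-adjoint semigroup $S_0$. Multiplication by $V(-t)$ preserves norms, and it maps the neutral functions and costates of $S$ onto those of $S_0$. This gives the equivalence of (c) and (d). The equivalence of (a), (b) and (c) rests on Lemma 2.1, which holds for all semigroups.

**Remark 7.2.** Several cases are not settled here. For nonnormal analytic semigroups we have no necessary and sufficient condition for time optimality without (4.1). Theorem 5.1 does not cover targets on the boundary of $M$. Finally, the proofs use the curvature of the Hilbert ball and, in Lemma 3.2, the possibility of acting in every direction of $E$. They do not treat pointwise control constraints or controls supported in a subdomain.
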